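# The switching time of a gradient line-search method in noisy environment

Claude

*Autonomous unpublished manuscript*

**Abstract**

The GSLS method of Krejić, Lužanin and Stojkovska, in its implemented form, takes Armijo steps until all $m$ trial steps of one search are rejected, and then switches to Stochastic Approximation (SA). We ask whether the switch takes place. The objective is assumed bounded below, and the errors in its values are independent and identically distributed, with mean zero and no atoms. If these errors are unbounded, the switching time has finite mean for every $m$. If they are bounded, the same holds for $m\le3$. However, for every bounded error law and all large $m$ there is a smooth nonconvex problem on which SA converges, while GSLS, with probability arbitrarily close to one, never switches and drives the objective to $+\infty$. For some laws $m=4$ is enough. For Gaussian errors the worst-case mean switching time is, apart from a term linear in the initial optimality gap, a tower of exponentials of height $m+O(1)$. Both effects disappear if the accepted function value is reused instead of being measured again.

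**Key words.** noisy function, line-search method, Armijo rule, stochastic approximation, switching time.

**AMS subject classification.** 90C15, 62L20, 60G40

## 1 Introduction

Consider the problem

$$\min_{x\in\mathbb R^n}f(x),$$

where $f$ is continuously differentiable and $f^*=\inf f>-\infty$. The values of $f$ and of its gradient $g$ can be observed only with additive random errors, denoted by $\xi$ and $\varepsilon$. The observations at an iterate $x_k$ are denoted by $F_k$ and $G_k$.

The classical method for this problem is Stochastic Approximation (SA) of Robbins and Monro [14]. It converges almost surely, but its steps soon become short. Krejić, Lužanin and Stojkovska [11] therefore proposed the GSLS method, which begins with Armijo steps and later switches to SA for good. The scheme was extended to other descent directions in [10].

The convergence proof in [11] rests on showing that the switch occurs. This is done for bounded noise, with the switch made when $\|G_k\|$ falls below a constant that depends on the noise bound and on the Lipschitz constant of $g$. As that constant is unknown, the implementation uses another rule: it switches the first time that a fixed number $m$ of trial steps are all rejected. In [11] the two rules are regarded as equivalent for large $m$. The Gaussian noise of the experiments is regarded as a harmless violation of boundedness.

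Later work on noisy line search has mostly modified the test or the measurements. Paquette and Scheinberg [12] control the accuracy of the observations. Berahas, Byrd and Nocedal [2] and Berahas, Cao and Scheinberg [3] relax the Armijo condition by a known noise level. This approach was extended to unbounded noise in [9, 15], and a recent survey is [4]. These papers estimate the time needed to reach a given accuracy. The method of di Serafino et al. [6] switches to SA after a prescribed number of rejections, and its analysis allows the switch either to occur or not. We know of no analysis of the implemented GSLS rule.

So a natural question is whether a noisy backtracking search must ever fail. It might seem that it must, since $f$ is bounded below and every accepted step appears to decrease it. But the current point is measured anew in each iteration, and a high reading lets an uphill trial pass. If the early trials lead uphill and the last one leads far downhill, then the last trial protects the search from failure and is seldom used. With bounded noise this protection can be complete. With unbounded noise it cannot.

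The main objective of this paper is to turn this observation into a classification. Let the errors in function values be independent, with a common law $\nu$ that has mean zero and no atoms, and let $\tau$ be the switching time. We prove the following.

1. If $\nu$ has unbounded support, then $E\tau<\infty$ for every $m$, every $f$ and arbitrary gradient errors.

2. If $\nu$ has bounded support, there is a critical number of trials $m^*(\nu)$, with $4\le m^*(\nu)<\infty$, and the value 4 is attained. For $m<m^*(\nu)$ we always have $E\tau<\infty$. For $m>m^*(\nu)$ there is a nonconvex problem, satisfying all assumptions of [11] on the objective and the noise, on which $\tau=\infty$ and $f(x_k)\to+\infty$ with high probability. The same happens at $m=m^*(\nu)$, except possibly when an explicit constant is exactly zero.

3. If $\nu=\mathcal N(0,\sigma^2)$, the supremum of $E\tau-(f(x_0)-f^*)/\sigma$ over all problems is a tower of exponentials of height $m+O(1)$ as $m\to\infty$.

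Thus the two switching rules are not equivalent, and for the implemented rule bounded noise is the unfavourable case. We also show that reusing the accepted function value removes both the divergence and the tower.

That re-evaluation can be harmful is known for evolutionary algorithms on discrete benchmarks, see Qian, Yu and Zhou [13] and Antipov and Doerr [1]. The underlying selection bias is the optimizer's curse of Smith and Winkler [16]. Our Lemma 3.1 is a version of the standard additive drift argument [7].

Section 2 collects the assumptions. Upper bounds on the switching time are proved in Section 3, and the problems that show their sharpness are constructed in Section 4. Section 5 contains concluding remarks.

## 2 Preliminaries

The SA iteration is

$$x_{k+1}=x_k-a_kG_k,\qquad a_k>0,\quad\sum_ka_k=\infty,\quad\sum_ka_k^2<\infty,\tag{1}$$

where $G_k=g(x_k)+\varepsilon_k(x_k)$. Let $\mathcal F_k$ be generated by all errors of the iterations before the $k$th, and let $\mathcal G_k$ be generated by $\mathcal F_k$ and $G_k$. The following assumptions are those of [11], with the condition on the Hessian included in A1.

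**A1** There is a point $x^*$ at which the Hessian of $f$ exists and is nonsingular, and $\inf_{\|x-x^*\|>r}(x-x^*)^Tg(x)>0$ for every $r>0$.

**A2** $E(\varepsilon_k(x)\mid\mathcal F_k)=0$ and $E\|\varepsilon_k(x)\|^2<\infty$ for all $k$ and $x$.

**A3** $\|g(x)\|^2+E(\|\varepsilon_k(x)\|^2\mid\mathcal F_k)\le c(1+\|x-x^*\|^2)$ for some constant $c$ and all $k$ and $x$.

**A4** The gradient $g$ is Lipschitz continuous.

**A5** All errors in function and gradient values are bounded by one constant.

**Theorem 2.1** ([5], see [11, Theorem 2.1]). *Under A1–A3 the sequence (1) converges to $x^*$ a.s. from any initial point.*

An iteration uses at most $m+1$ function values, with errors $\xi_{k,0},\dots,\xi_{k,m}$. Assumptions A1–A5 are used only where stated, while the next one holds throughout.

**A6** The errors $\xi_{k,0},\dots,\xi_{k,m}$ are independent of each other and, jointly, of $\mathcal G_k$. They have a fixed common law $\nu$ with mean zero and no atoms.

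We write $\xi_0,\xi_1,\dots$ for independent variables with law $\nu$. The tower function is defined by $T(0)=1$ and $T(i+1)=e^{T(i)}$.

## 3 The switching time

The method implemented in [11, Section 4] is stated below. The values used there are $c_1=10^{-4}$, $\beta=1/2$ and $m=6$.

**ALGORITHM 1.** *GSLS with $m$ trial steps*

**Step 0.** Fix $x_0$, constants $c_1,\beta\in(0,1)$, an integer $m\ge1$ and gains as in (1). Put $\alpha_j=\beta^{j-1}$ and $k=0$.

**Step 1.** Measure $G_k$ and $F_k=f(x_k)+\xi_{k,0}$.

**Step 2.** Look for the first $j\in\{1,\dots,m\}$ such that

$$f(x_k-\alpha_jG_k)+\xi_{k,j}\le F_k-c_1\alpha_j\|G_k\|^2.\tag{2}$$

If there is one, put $x_{k+1}=x_k-\alpha_jG_k$, increase $k$ by one and return to Step 1.

**Step 3.** Otherwise put $\tau=k$ and use (1) from now on, with gains $a_k$ or with restarted gains $a_{k-\tau}$.

We put $\tau=\infty$ if Step 3 is never reached. Define the *level* of the $j$th trial as

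$$\Delta_{k,j}=f(x_k-\alpha_jG_k)-f(x_k)+c_1\alpha_j\|G_k\|^2.$$

The levels are $\mathcal G_k$-measurable, and (2) reads $\Delta_{k,j}\le\xi_{k,0}-\xi_{k,j}$. The increment of $f$ in an accepted step is at most its level.

For a fixed vector $\Delta\in\mathbb R^m$, let $J$ be the first $j$ with $\Delta_j\le\xi_0-\xi_j$. If there is none, put $J=\infty$ and $\Delta_\infty=0$. The failure probability and the mean accepted level are

$$p(\Delta)=P(J=\infty),\qquad w(\Delta)=E\Delta_J .$$

Sorting $\Delta$ in nonincreasing order leaves $p$ unchanged and does not decrease $w$. Indeed, after sorting, the accepted level is the largest one that passes the test, and the law of the largest passing level does not depend on the order.

**Lemma 3.1.** *Suppose that $K,\eta>0$ and $w(\Delta)\le Kp(\Delta)-\eta$ for all $\Delta\in\mathbb R^m$. Then*

$$E\tau\le(f(x_0)-f^*+K)/\eta .$$

*Proof.* Let $V_k=f(x_{\min(k,\tau)})-f^*\ge0$. These variables are integrable, since $V_{k+1}-V_k\le\max_j(\xi_{k,0}-\xi_{k,j})^+$. On $\{\tau\ge k\}$ we have

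$$E(V_{k+1}-V_k\mid\mathcal G_k)\le w(\Delta_{k,1},\dots,\Delta_{k,m})\le KP(\tau=k\mid\mathcal G_k)-\eta,$$

and elsewhere $V_{k+1}=V_k$. Taking expectations and summing gives

$$0\le EV_N\le V_0+K-\eta\sum_{k<N}P(\tau\ge k).$$

Now let $N\to\infty$. ∎

We begin with unbounded noise. Put $\mu=E(\xi_0-\xi_1)^+$, $q_0\equiv1$ and

$$q_i(t)=P(\xi_j-\xi_0>t\text{ for }j=1,\dots,i).$$

If the support of $\nu$ is unbounded on at least one side, then $q_i(t)>0$ for all $i$ and $t$.

**Theorem 3.1.** *Suppose that A6 holds and that $\nu$ has unbounded support. For $\eta>0$ define $t_0=0$ and $t_{i+1}=(i\mu+\eta)/q_i(t_i)$. Then, for every $m$,*

$$E\tau\le(f(x_0)-f^*+t_{m+1})/\eta<\infty .$$

*In particular, if $\nu=\mathcal N(0,\sigma^2)$, then*

$$E\tau\le\frac{f(x_0)-f^*}{\sigma}+T(m+2).\tag{3}$$

*Proof.* Since $q_i(t)$ is nonincreasing in both $i$ and $t$, induction shows that $t_0\le t_1\le\cdots$.

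Let $\Delta_1\ge\dots\ge\Delta_m$, and let $i\in\{0,\dots,m\}$ be the largest index such that $\Delta_j\ge-t_j$ for all $j\le i$. Then

$$\Delta_j\ge-t_i\quad(j\le i),\qquad\Delta_j<-t_{i+1}\quad(i<j\le m).$$

The first inequality gives $P(J>i)\ge q_i(t_i)$. An accepted level satisfies $\Delta_j\le\xi_0-\xi_j$, so the event $\{J\le i\}$ contributes at most $i\mu$ to $w(\Delta)$. Therefore

$$w(\Delta)\le i\mu-t_{i+1}\big(P(J>i)-p(\Delta)\big)\le-\eta+t_{m+1}\,p(\Delta).$$

Lemma 3.1 gives the first statement.

In the Gaussian case take $\eta=\sigma$. The numbers $t_i$ are then proportional to $\sigma$, so let $\sigma=1$. We have $\mu<1$, $t_1=1$ and $t_{i+1}\ge1/q_i(0)=i+1$. For $t\ge0$,

$$q_i(t)\ge2^{-i}P(\xi_0<-t)\ge2^{-i}(2\pi)^{-1/2}e^{-(t+1)^2/2}.$$

For $i\ge1$ we use $t_i\ge i$ to obtain

$$t_{i+1}\le(i+1)2^i\sqrt{2\pi}\,e^{(t_i+1)^2/2}\le e^{5t_i^2}.$$

Hence $y_i=13t_i^2$ satisfies $y_{i+1}\le e^{y_i}$ and $y_1=13<T(2)$. It follows that $t_{m+1}\le y_{m+1}\le T(m+2)$. ∎

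Now let $\nu$ have bounded support, and let $R$ be the length of the smallest interval that contains it. Then $|\xi_0-\xi_j|<R$ a.s., and $p(\Delta)=0$ if and only if $\min_j\Delta_j\le-R$. Projecting the levels onto $[-R,R]$ a.s. leaves $J$ unchanged and does not decrease $\Delta_J$. As $\nu$ has no atoms, $p$ and $w$ are continuous. So we may define

$$D_m=\max\{w(\Delta):\Delta\in[-R,R]^m,\ p(\Delta)=0\},\qquad m^*(\nu)=\min\{m:D_m\ge0\}.$$

Thus $D_m$ is the largest mean accepted level of a search that cannot fail.

**Lemma 3.2.** *Let $\nu$ be as in A6, with bounded support.*

*(a) The sequence $D_m$ is nondecreasing, and $D_m\ge0$ implies $D_{m+1}>0$.*

*(b) $D_m>0$ for all large $m$.*

*(c) $D_3<0$.*

*(d) If $\nu$ is uniform on $[-0.5,-0.4]\cup[0.4,0.5]$, then $D_4\ge1/80$.*

*Consequently $4\le m^*(\nu)<\infty$, and the value 4 is attained.*

*Proof.* (a) Appending a level to a vector with $p=0$ changes neither $p$ nor $w$, so $D_{m+1}\ge D_m$.

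Let $\Delta$ attain $D_m\ge0$. When $\xi_0$ is the smallest error, $\Delta_J<0$. Hence the largest value $t$ that $\Delta_J$ takes with positive probability is positive. Put a new trial, with level $t$ and error $\xi'$, in front of the others. The accepted level a.s. does not decrease, and it increases on the event

$$\{\xi'\le\xi_0-t\}\cap\{\xi_1,\dots,\xi_m>\xi_0\}.$$

This event has positive probability, because $P(\xi'\le\xi_0-t)>0$ and $\nu((y,\infty))>0$ for $\nu$-almost every $y$.

(b) Let $\underline\xi<0$ be the lower end of the support. Choose $0<\delta<-\underline\xi$ with $R/\delta$ an integer. List the levels $R,R-\delta,\dots,-R$ in this order, each repeated $r$ times. Given $\xi_0$, each copy of the largest level strictly below $\xi_0-\underline\xi$ passes independently with the same positive probability. Hence $P(\Delta_J\ge\xi_0-\underline\xi-\delta)\to1$ as $r\to\infty$, and $\liminf w\ge-\underline\xi-\delta>0$.

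(c) After a shift and a scaling, $R=1$ and the support lies in $[0,1]$. It is enough to prove $w(a,b,-1)<0$ for $1\ge a\ge b\ge-1$.

Suppose first that $b\ge0$. Put $A=\{\xi_1+a\le\xi_0\}$, $B=\{\xi_2+b\le\xi_0\}$ and $q=P(\xi_0>1/2)$. Then

$$w+1=(a-b)P(A)+(1+b)P(A\cup B)\le(1+a)P(A\cup B).$$

If $a<1/2$, then $w<0$ because $P(A\cup B)\le2/3$. If $b\ge1/2$, then $w<0$ because $P(A\cup B)\le q(1-q^2)<1/2$. In the remaining case $b<1/2\le a$, we have $P(A)\le q(1-q)\le1/4$ and

$$P(A\cup B)\le P(\xi_2\le\xi_0)+P(\xi_1\le\tfrac12\le\xi_0<\xi_2)=\frac12+\frac{(1-q)q^2}{2}\le\frac{31}{54}.$$

Therefore $w+1\le(1-b)/4+31(1+b)/54\le71/72$.

Suppose next that $b<0$. Condition on the order statistics $y_1<y_2<y_3$ of $(\xi_0,\xi_1,\xi_2)$, whose differences a.s. do not equal $a$. The six arrangements are equally likely, so it suffices to show that the six values of $\Delta_J$ have a negative sum.

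For $a\le0$ this is clear, so let $a>0$. Let $N\le3$ be the number of pairs among the $y_i$ at distance greater than $a$. Exactly $N$ arrangements give the value $a$, and the others give at most $b$. If $a<-b$, the sum is at most $3a+3b<0$. If $a\ge-b$, we use three facts.

- If $N\ge1$, then $y_3-y_1>a$, and the arrangement $(y_1,y_2,y_3)$ gives $-1$.
- If $N\ge2$, a second arrangement gives $-1$. It is $(y_1,y_3,y_2)$ if $y_2-y_1>a$, and $(y_2,y_1,y_3)$ if $y_2-y_1<a<y_3-y_2$.
- If $N=3$, then $a<1/2$.

Since $N+\min(N,2)\le5$, the sum is at most $Na-\min(N,2)+b\le b<0$.

(d) Take $\Delta=(0.8,-0.1,-0.1,-1)$. The first trial is accepted exactly when $\xi_1<0<\xi_0$, which has probability $1/4$. The last trial is reached exactly when $\xi_0<0$ and $\xi_2,\xi_3>0$, which has probability $1/8$. So $w=0.8\cdot\frac14-0.1\cdot\frac58-\frac18=\frac1{80}$. ∎

**Theorem 3.2.** *Suppose that A6 holds and that $\nu$ has bounded support.*

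*(a) If $m<m^*(\nu)$, and in particular if $m\le3$, then $E\tau\le C(1+f(x_0)-f^*)$, where $C$ depends only on $\nu$ and $m$.*

*(b) If A5 holds and $\|g(x)\|\to\infty$ as $\|x\|\to\infty$, then $E\tau<\infty$ for every $m$.*

*Proof.* (a) Let $\eta=-D_m/2>0$. On the compact set $\{\Delta\in[-R,R]^m:w(\Delta)\ge-\eta\}$ the function $p$ has no zero, so it is at least some $p_0>0$. Since $w\le R$, Lemma 3.1 applies with $K=(R+\eta)/p_0$.

(b) The increment of $f$ in an accepted step is at most $R-c_1\alpha_m\|G_k\|^2$, which is negative when $x_k$ lies outside some ball. Hence there is a constant $H$ with $f(x_k)\le H$ for all $k\le\tau$.

The events $\{\min_{j\ge1}\xi_{k,j}-\xi_{k,0}>R/2\}$ are independent and have probability $q_m(R/2)>0$. On such an event the search either fails or reduces $f$ by more than $R/2$. So a run of more than $2(H-f^*)/R$ of them forces the switch, and the waiting time for such a run has finite mean. ∎

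The next theorem shows that the restriction on $m$ and the tower in (3) can both be removed by dropping the repeated measurement in Step 1.

**Theorem 3.3.** *Suppose that A6 holds. Modify Algorithm 1 so that, for $k\ge1$, $F_k$ is the measured value accepted in iteration $k-1$. Choose $\eta,b>0$ such that*

$$m\sup_t\nu([t,t+\eta])\le\tfrac12,\qquad mE(-\xi_0-b)^+\le\eta/4,$$

*which is always possible. Then $E\tau\le4+4(f(x_0)-f^*+b)/\eta$. For $\nu=\mathcal N(0,\sigma^2)$ this gives*

$$E\tau\le4+4m\Big(\frac{f(x_0)-f^*}{\sigma}+2\sqrt{\ln(2m)}\Big).$$

*Proof.* The constants exist because $\nu$ has no atoms and has a finite mean. Let $U=\min(\tau+1,N)$ be the number of searches in the first $N$ iterations.

In each search, with conditional probability at least $1/2$, none of the $m$ measured trial values lies in $[F_k-\eta,F_k]$. Such a search either fails or gives $F_{k+1}<F_k-\eta$. The values $F_k$ never increase, so

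$$\tfrac12EU\le1+E(F_0-F_{\min(\tau,N)})/\eta .$$

We have $EF_0=f(x_0)$ and

$$F_{\min(\tau,N)}\ge f^*-b-(-\xi_{0,0}-b)^+-\sum_{k<U}\sum_{j=1}^m(-\xi_{k,j}-b)^+ .$$

Since $\{k<U\}\in\mathcal F_k$, the positive parts have total mean at most $\eta(1+EU)/4$. Thus $EU\le5+4(f(x_0)-f^*+b)/\eta$, and we let $N\to\infty$.

In the Gaussian case the choices $\eta=\sigma/m$ and $b=2\sigma\sqrt{\ln(2m)}$ are admissible. ∎

**Corollary 3.1.** *Suppose that A1–A3 hold, together with the assumptions of Theorem 3.1, of either part of Theorem 3.2, or of Theorem 3.3. Then $x_k\to x^*$ a.s.*

*Proof.* We have $\tau<\infty$ a.s. On the event $\{\tau=k\}\in\mathcal F_{k+1}$, the iterates from $x_{k+1}$ on form an SA sequence with deterministic gains. Apply Theorem 2.1 conditionally on $\mathcal F_{k+1}$. ∎

In particular, under A1–A3 the implemented method converges with Gaussian noise, and it needs no estimate of the noise level or of a Lipschitz constant.

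## 4 Worst-case problems

We now show that Theorem 3.2(a) and the bound (3) are essentially sharp. In both constructions we prescribe values and gradients on a finite tree of possible iterates and then interpolate. Points of $\mathbb R^2$ are written as $(u,v)$, and we put $e_1=(1,0)$ and $e=(1,1)$.

**Lemma 4.1.** *Let $\theta,\ell>0$, and let $z_i=(u_i,v_i)$ be finitely many points with $u_i>0$ and pairwise different $v_i$. Let $h_i>\theta u_i$, and let $\gamma_i=(\gamma_{i1},\gamma_{i2})$ satisfy $\gamma_{i1}>0$. Then there is $f\in C^\infty(\mathbb R^2)$ with $f^*=-1$ that satisfies A1, A4 and*

$$f(z_i+l\ell e_1)=h_i+l\theta\ell,\qquad g(z_i+l\ell e_1)=\gamma_i,\qquad l=0,1,2,\dots$$

*Proof.* Choose $\kappa>0$ such that all $b_i=h_i-\theta u_i-\kappa v_i^2$ are positive. Let $\omega_i:\mathbb R\to[0,1]$ be smooth and $\ell$-periodic, with $\omega_i(u_i)=1$ and mean $\bar\omega_i$. If $\bar\omega_i$ is small enough, the periodic function

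$$\psi_i(u)=b_i+(\gamma_{i1}-\theta)\int_{u_i}^u\frac{\omega_i(t)-\bar\omega_i}{1-\bar\omega_i}\,dt$$

is positive and satisfies $\psi_i'>-\theta$. Let $\chi_i:\mathbb R\to[0,1]$ be smooth functions with disjoint compact supports, with $\chi_i=1$ near $v_i$. Put

$$\Psi(u,v)=\sum_i\chi_i(v)\big[\psi_i(u)+(\gamma_{i2}-2\kappa v_i)(v-v_i)\big].$$

If the supports are short enough, then $\Psi\ge0$. Moreover, $\partial_u\Psi\ge\theta_0-\theta$ for some $\theta_0\in(0,\theta)$, and $B=\sup|v\,\partial_v\Psi|$ is finite.

Fix $\rho>2B/\theta_0$. Choose a smooth function $\phi$ such that $\phi(u)=(u+\rho)^2-1$ near $(-\infty,-\rho]$, $\phi'>0$ on $(-\rho,0)$, and $\phi(u)=\theta u$ for $u\ge0$. Let $\zeta$ be smooth and nondecreasing, equal to 0 for $u\le0$ and to 1 for $u\ge\frac12\min_iu_i$. Define

$$f(u,v)=\phi(u)+\kappa v^2+\zeta(u)\Psi(u,v),\qquad x^*=(-\rho,0).$$

This function takes the prescribed values and gradients, and $f\ge f(x^*)=-1$. Its Hessian is bounded, and is nonsingular at $x^*$.

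For $u\le0$ we have $(x-x^*)^Tg(x)=(u+\rho)\phi'(u)+2\kappa v^2$. For $u\ge0$ we have $\partial_uf\ge\theta_0$, so

$$(x-x^*)^Tg(x)\ge\theta_0(u+\rho)+2\kappa v^2-B\ge\tfrac12\theta_0(u+\rho)+2\kappa v^2 .$$

Thus the continuous function $(x-x^*)^Tg(x)$ is positive for $x\ne x^*$ and tends to infinity with $\|x\|$. This gives A1. ∎

The trees are built as follows. Fix one or two roots with different second coordinates, a depth $d$, a number $\delta>0$, and a set $\Sigma$ equal to $\{-1,1\}$ or $\{0\}$. Each node $z$ of depth less than $d$ receives a vector $\gamma_z=(\delta,t_z)$, with $0<t_z<1$, and the children

$$z(s,j)=z-\alpha_j(\gamma_z+se),\qquad s\in\Sigma,\quad1\le j\le m.$$

The second coordinates of these children are nonconstant and pairwise different affine functions of $t_z$. Treating the nodes one at a time and avoiding finitely many values of $t_z$, we make the second coordinates of all nodes different. A horizontal translation makes all first coordinates positive.

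Suppose that a scale $\lambda>0$, the values $h$ at the roots, and level vectors $\Delta^{z,s}$ are given. We then define

$$h(z(s,j))=h(z)+\Delta_j^{z,s}-c_1\alpha_j\lambda^2\|\gamma_z+se\|^2.\tag{4}$$

Let $f$ have value $h(z)$ and gradient $\lambda\gamma_z$ at each point $\lambda z$. A search from $\lambda z$ with gradient error $\lambda se$ then has the trial points $\lambda z(s,j)$, and its level vector is exactly $\Delta^{z,s}$.

**Theorem 4.1.** *Let $\nu$ be as in A6, with bounded support, and suppose that $D_m>0$, as is the case for every $m>m^*(\nu)$. Let $c_1,\beta,\pi_0\in(0,1)$. Then there are $f\in C^\infty(\mathbb R^2)$, an initial point $x_0$ and independent, identically distributed gradient errors such that A1–A6 hold and, with probability at least $\pi_0$,*

$$\tau=\infty\qquad\text{and}\qquad\lim_{k\to\infty}f(x_k)/k>0 .$$

*The same problem has this property for every larger number of trial steps.*

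*Proof.* Let $\Delta$ attain $D_m$, and note that $m\ge4$. Choose an integer $r$ with $rD_m\ge2R$, and put

$$\delta=\frac{1-\beta}{4(r+1)},\qquad d=(r+1)N,$$

where $N$ is fixed below. The gradient errors will be $\varepsilon_k=\lambda s_ke$, where the $s_k$ are independent fair signs, independent of the errors in function values.

The run will consist of cycles of $d+1$ iterations. The first $rN$ iterations of a cycle raise $f$, the next $N$ move the iterate away from the solution, and the last one starts a new cycle. At depth $k$ and for the sign $s$ we prescribe the level vector

$$\begin{cases}\Delta,&k<rN,\\(-R,-R,\dots,-R),&rN\le k<d,\ s=-1,\\(2R,-R,\dots,-R),&rN\le k<d,\ s=1.\end{cases}$$

None of these searches can fail. The accepted index $J_k$ is independent of $s_k$ in the first case, equals 1 in the second, and equals 2 in the third.

Let $S$ be the sum of the $d$ accepted levels, and put

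$$X=-\sum_{k<d}\alpha_{J_k}(\delta+s_k),\qquad Y=\lfloor\min(X,S/R)\rfloor-2 .$$

Here $X$ is the horizontal displacement from the root to the leaf. We have $ES=N(rD_m-R)\ge NR$ and

$$EX\ge-rN\delta+N\Big(\frac{1-\beta}2-\delta\Big)=\frac{(1-\beta)N}{4}.$$

By the law of large numbers, the uniformly bounded variables $Y/N$ converge in probability to a positive constant. We fix $N$ such that $EY>0$.

Build the tree of depth $d$ with $\Sigma=\{-1,1\}$ and the two roots $z_0\pm e$, where $z_0=(u_0,0)$. Each leaf $z$ determines its path, and hence $X$, $S$ and $Y$. Give it the vector

$$\gamma_z=z-z_0-Ye_1,$$

whose first component is $\pm1+X-Y\ge1$. Choose $\lambda>0$ so small that

$$(d+1)\,c_1\lambda^2\max_{z,s}\|\gamma_z+se\|^2\le R.\tag{5}$$

Give both roots the value $h_0$ and define the other values by (4). Take $h_0$ so large that the value of every node exceeds $R$ times its first coordinate.

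Apply Lemma 4.1 to the points $\lambda z$, values $h(z)$ and vectors $\lambda\gamma_z$, with $\ell=\lambda$ and $\theta=R/\lambda$. The resulting problem satisfies A1–A6, where A3 follows from A4 and $g(x^*)=0$. For each integer $l\ge0$ it contains a copy $\lambda(z+le_1)$ of the tree, with values $h(z)+lR$.

Started at a root of copy $l$, the algorithm takes $d$ accepted steps and arrives at a leaf $z$ of that copy. If the next sign is $s$, its next first trial point is

$$\lambda(z+le_1-\gamma_z-se)=\lambda\big(z_0-se+(l+Y)e_1\big).$$

If $l+Y\ge0$, this is a root of copy $l+Y$. By (4) and (5), its level is at most $YR-S+R\le-R$, so it is accepted.

Hence, as long as it stays nonnegative, the index of the current copy is a random walk with independent bounded increments distributed as $Y$. Since $EY>0$, the minimum of the partial sums of these increments is a.s. finite. So if $x_0$ is a root of a copy with a large enough index, the walk stays nonnegative for ever with probability at least $\pi_0$. On this event $\tau=\infty$, and the strong law gives $f(x_k)/k\to R\,EY/(d+1)>0$.

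On the same event every search accepts one of its first $m$ trials, so allowing further trials changes nothing. ∎

By Lemma 3.2(d), the theorem applies with the parameter values of [11]. By its last statement, the divergence persists when the number of trials satisfies condition (18) of [11], and even when backtracking is unlimited. SA alone converges on the same problem, by Theorem 2.1. There is no conflict with the convergence theorem of [11], which concerns the rule based on $\|G_k\|$.

Under Gaussian noise no trial is certain to pass. However, each trial can be backed up by an exponentially lower one at negligible mean cost, and this produces the tower.

**Theorem 4.2.** *There is an absolute constant $m_0$ with the following property. Let $\nu=\mathcal N(0,\sigma^2)$, $m>m_0$ and $c_1,\beta\in(0,1)$. Then there are an integer $N\ge T(m-m_0)$ and a problem in $\mathbb R^2$ with exact gradients, satisfying A1–A4 and A6, such that*

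$$f(x_0)-f^*\le32\,\sigma\ln N,\qquad P(\tau\ge N)\ge\tfrac12 .$$

*Moreover, with the supremum taken over all problems with this noise law,*

$$T(m-m_0)\le\sup\Big(E\tau-\frac{f(x_0)-f^*}{\sigma}\Big)\le T(m+2).$$

*Proof.* Replacing $f(x)$ by $\sigma f(x/\sqrt\sigma)$ and $x_0$ by $\sqrt\sigma\,x_0$ multiplies all levels by $\sigma$. So we may take $\sigma=1$.

Choose $m_0$ such that $P(\xi_0-\xi_j<2\text{ for }j=1,\dots,m_0)\le1/20$. Put $M=T(m-m_0+1)>15$ and

$$\Delta=(\underbrace{2,\dots,2}_{m_0},-T(2),-T(3),\dots,-M).$$

For $t>0$, a trial with level $-t$ is rejected with probability at most $e^{-t^2/4}$. Therefore $p(\Delta)\le e^{-M^2/4}$ and

$$w(\Delta)\ge\frac{38}{20}-\frac{T(2)}{20}-\sum_{j\ge2}T(j+1)e^{-T(j)^2/4}\ge1.1-\sum_{j\ge2}e^{-T(j)}>1 .$$

Let $N=\lceil e^{M^2/8}\rceil$, so that $N\ge M$ and $Np(\Delta)<1/4$.

Build the tree of depth $N$ with one root, $\Sigma=\{0\}$, $\delta=1$ and $\lambda=1/2$, and give its leaves the vector $e_1$. Give the root the value $3M^2$ and use the level vector $\Delta$ in (4). The term subtracted in (4) is at most $1/2$. Delete all descendants of nodes whose value is at most $M+1$. The remaining nodes have positive values, so Lemma 4.1 applies with $\ell=1$ and a small $\theta$. Starting at the root, we have

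$$f(x_0)-f^*=3M^2+1\le4M^2\le32\ln N.$$

Let $J_k$ be the index determined by $\Delta$ and the errors of iteration $k$, and put $Z_k=\Delta_{J_k}-1/2$. These variables are independent, have mean at least $1/2$, and lie in an interval of length at most $2M$. Hoeffding's lemma [8] gives

$$Ee^{-Z_k/M^2}\le\exp\Big(-\frac{1}{2M^2}+\frac{(2M)^2}{8M^4}\Big)=1 .$$

By the maximal inequality for nonnegative supermartingales, all partial sums of the $Z_k$ exceed $-2M^2$ with probability at least $1-e^{-2}$.

Suppose that this happens and that $J_0,\dots,J_{N-1}$ are finite. By induction, $x_0,\dots,x_N$ are then nodes of the scaled tree with values greater than $M^2>M+1$, and $\tau\ge N$. So $P(\tau\ge N)\ge1-e^{-2}-1/4>1/2$.

Finally, $E\tau-(f(x_0)-f^*)\ge N/2-4M^2\ge M\ge T(m-m_0)$. The upper bound is (3). ∎

## 5 Conclusion

Under A6, the first failure of a backtracking search is guaranteed for every problem and every number of trials if and only if the errors in function values are unbounded. Three trials are safe for every such error law, and four are not. For Gaussian errors the switch always occurs, but in the worst case its mean time is a tower whose height grows with the number of trials. Reusing the accepted function value guarantees the switch in all these cases and saves one measurement per iteration.

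Several limitations remain. The problems of Section 4 are nonconvex, and their Lipschitz constants depend on the noise law and on $m$. They describe the worst case, and we make no claim about typical test problems. Theorem 3.2(b) covers strongly convex functions under A5, but general convex functions with bounded noise are not settled here. Neither is the borderline case $D_m=0$, which occurs for at most one $m$ for each law. Finally, we have not considered function errors whose law depends on $x$, or the distance from the switching point to the solution.
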